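# Granger Causality Rates for Langevin Systems with Singular Noise and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnett, Wahl, Spychala and Seth (2025) expressed the conditional Granger causality (GC) rate of a vector Ornstein–Uhlenbeck (VOU) process through an algebraic Riccati equation, and identified it with twice a transfer entropy (TE) rate. Their theorem requires Markovian dynamics, nonsingular noise and detectability. We prove a theorem for general Gaussian moving averages, stable or not, which requires none of these. We characterise when the source passes information to the remaining variables at a finite rate, and show that the angular derivative of an inner function then takes the place of the Riccati solution. The finiteness condition holds for every VOU process, and for distributed-lag systems with nonsingular noise. We obtain a Riccati formula for arbitrary drift and noise matrices, a closed form for networks with conduction delays, and a conditional spectral decomposition with its exact correction terms. The factor of two turns out to depend on smoothness: if the impulse response of the target starts like $u^{r-1}$, the GC rate is $2(2r-1)/r^2$ times the pathwise TE rate.

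## 1 Introduction

Granger causality measures how much the history of a source improves prediction of a target (Geweke, 1982, 1984). Transfer entropy poses the same question in terms of conditional mutual information (Schreiber, 2000). For Gaussian variables in discrete time, GC is twice TE (Barnett et al., 2009). In continuous time both typically vanish with the prediction horizon, and one studies their rates (Barnett and Seth, 2017).

Wahl et al. (2016) used GC to map information transfer over the phase space of a Langevin system, by linearising the dynamics at each point. Barnett et al. (2025) supplied an exact formula for the resulting VOU processes. Let $A$ be the drift matrix and $\Sigma$ the noise covariance. Let $1,2,3$ index the target, conditioning and source variables, and put $R=(1,2)$. If $\Sigma$ is positive-definite and $(A_{33},A_{R3})$ is detectable, their Theorem 1 gives the GC rate as
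$$
\operatorname{tr}\big[\Sigma_{11}^{-1}A_{13}P_{33}A_{13}^\top\big], \tag{1}
$$
where $P_{33}$ is the stabilising solution of a continuous-time algebraic Riccati equation (CARE).

This leaves out two large classes of models. In inertial systems, and in systems driven by coloured noise, $\Sigma$ is singular. In systems with propagation delays or fractional noise, the dynamics are not Markovian. Barnett et al. (2025) set singular noise aside, and list distributed lags and a conditional spectral decomposition as open.

Some special cases are known. Newton (2016) obtains pathwise TE for Gaussian diffusions from Riccati differential equations. He needs no detectability and permits singular noise, but the drift that the target receives from the other variables must lie in the range of its own noise covariance. This excludes, for example, a position driven by a velocity. Barnett and Seth (2017) treat stable, minimum-phase distributed-lag processes, assuming a suitable representation of the reduced process. Rosinberg et al. (2018) analyse a stable bivariate system with one delay. For smoother or fractional processes, Comte and Renault (1996) and Fasen-Hartmann and Schenk (2025) study criteria for non-causality.

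Here we work with the noise histories that leave no trace in the target or the conditioning variables. They form a shift-invariant space, which is described by an inner function. The tools are classical. Inner functions are central to stochastic realisation theory (Lindquist and Picci, 2015). The link between angular derivatives and boundary evaluation goes back to Ahern and Clark (1970), and that between information and filtering error to Duncan (1970). In the VOU case we use controlled-invariant subspaces (Wonham, 1985), as is done in singular filtering (Schumacher, 1985).

In summary, we contribute (i) a formula for conditional GC and TE rates of Gaussian moving averages, under a finiteness condition which we characterise; (ii) the exact relation between the two rates, and a conditional spectral decomposition; (iii) a Riccati formula for every VOU process; and (iv) rates for distributed-lag systems with no stability, detectability or minimum-phase assumption.

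## 2 Granger causality rate for Gaussian moving averages

We begin with the definitions. Let $w$ be a standard $m$-dimensional Wiener process. Let $B$ be a real, locally square-integrable $n\times m$ kernel, vanishing for negative arguments. Consider
$$
y(t)=\int_0^t B(t-t')\,dw(t'),\qquad t\ge0. \tag{2}
$$
We call this the *initialised regime*; it is the one used by Barnett et al. (2025). If $B\in L^2$ we may integrate from $-\infty$ instead, which gives the *stationary regime*. Results apply to both unless stated otherwise.

Partition $y$ into target $y_1$, conditioning variable $y_2$ and source $y_3$. Write $y_R=(y_1,y_2)$ for the reduced system. The dimensions are $n_1,n_R$, and $B_1,B_R$ are the corresponding rows of $B$. We make two standing assumptions. First, $w$ is the innovation of $y$: the process $y$ and the increments of $w$ have the same histories. Second, the full prediction error covariance
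$$
\mathcal E_{11}(h)=\int_0^hB_1(u)B_1(u)^\top du
$$
is positive-definite for $h>0$, as it must be for GC to be defined.

Let $\mathcal E^R(t;h)$ be the error covariance for predicting $y_R(t+h)$ from the reduced history $y_R^{\le t}$. Define
$$
\mathcal F(h)=\lim_{t\to\infty}\log\frac{\det\mathcal E^R_{11}(t;h)}{\det\mathcal E_{11}(h)},\qquad
\mathcal T(h)=\lim_{t\to\infty}\mathbf I\big[\,y_1|_{[t,t+h]}\,;\,y_3^{\le t}\,\big|\,y_R^{\le t}\big], \tag{3}
$$
where $\mathbf I$ is conditional mutual information. Both limits are monotone (Appendix A). The GC and TE rates from $y_3$ to $y_1$ conditional on $y_2$ are
$$
\mathcal R=\lim_{h\to0}\mathcal F(h)/h,\qquad \mathcal T=\lim_{h\to0}\mathcal T(h)/h .
$$
This is the pathwise TE of Newton (2016). Barnett et al. (2025) use only the endpoint $y_1(t+h)$, and that version equals $\frac12\mathcal F(h)$ for any Gaussian process. We write $\mathcal T_R(h)$ for the pathwise TE with all of $y_R$ as target.

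Let $L^2_m=L^2([0,\infty);\mathbb R^m)$, and regard $f\in L^2_m$ as a past input, indexed by lag. Its effect on $y_R$, at time $\tau$ from the present, is
$$
(\mathcal Bf)(\tau)=\int_0^\infty B_R(u+\tau)f(u)\,du .
$$
Call $f$ *silent* if $(\mathcal Bf)(\tau)=0$ for all $\tau\le0$. Let $\mathcal K_t$ be the space of silent inputs supported in $[0,t]$. In the initialised regime, $\mathcal K$ denotes the closure of $\bigcup_t\mathcal K_t$. In the stationary regime, $\mathcal K=\mathcal K_\infty$ is the space of all silent inputs.

The space $\mathcal K$ is invariant under left shifts. By the Beurling–Lax theorem (Lax, 1959),
$$
\mathcal K^\perp=\Theta L^2_p
$$
for some $p\le m$ and some $m\times p$ *inner function* $\Theta(s)$. That is, $\Theta$ is bounded and analytic for $\operatorname{Re}s>0$, real for real $s$, and isometric at almost every $s=i\omega$. It acts by multiplying Laplace transforms, which we denote by hats, and it is unique up to a constant orthogonal right factor. In the stationary regime it is the inner factor of $\hat B_R^\top$.

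Finally we need two weights, which depend only on $B_1$ near $0$. Drive the system from rest for a time $h$, with a constant input $e\in\mathbb R^m$ in place of $dw/dt$. Let $h\,e^\top W(h)e$ be the least energy (squared $L^2$ norm) of an input that produces the same target *endpoint*. Let $h\,e^\top\Pi(h)e$ be the least energy of one that produces the same target *path*. These symmetric matrices satisfy $0\le W(h)\le\Pi(h)\le I$, and
$$
W(h)=\frac1h\Big(\int_0^hB_1\Big)^{\!\top}\mathcal E_{11}(h)^{-1}\Big(\int_0^hB_1\Big). \tag{4}
$$

**Theorem 1.** *The following are equivalent.*

*(a) $\liminf_{h\to0}\mathcal T_R(h)/h<\infty$.*

*(b) $\mathcal E^R(t;h)$ is bounded in $t$ for some $h>0$, and $\Theta=\Theta_\infty+\hat\kappa$ for a constant matrix $\Theta_\infty$ and a kernel $\kappa\in L^2[0,\infty)$.*

*When they hold, we say that the source has finite leakage. In that case the positive-semidefinite limit*
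$$
M=\lim_{s\to+\infty}\frac s2\,\Theta(s)\big[I-\Theta(s)^\top\Theta(s)\big]\Theta(s)^\top \tag{5}
$$
*exists, and as $h\to0$,*
$$
\mathcal F(h)=h\operatorname{tr}[W(h)M]+o(h),\qquad 2\mathcal T(h)=h\operatorname{tr}[\Pi(h)M]+o(h). \tag{6}
$$
*Moreover, for $e\in\operatorname{im}\Theta_\infty$ and $f\in\mathcal K$ the function $e^\top f$ has a continuous version, and*
$$
e^\top Me=\sup\big\{(e^\top f(0))^2: f\in\mathcal K,\ \|f\|\le1\big\}. \tag{7}
$$

*Proof.* See Appendix B. ∎

To evaluate the weights, say that the target has *orders* $r_1,\dots,r_{n_1}>\frac12$ if, for some basis $v_i$ of $\mathbb R^{n_1}$,
$$
B_1(u)^\top v_i=u^{r_i-1}\big(e_i+o(1)\big)\qquad(u\to0), \tag{8}
$$
with the functions $u^{r_i-1}e_i$ linearly independent. A variable driven directly by white noise has order $1$, and its time integral has order $2$.

**Corollary 1.** *Assume (8).*

*(i) Under finite leakage, $\mathcal R=\operatorname{tr}[WM]$, where*
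$$
W=\sum_{i,j}(C^{-1})_{ij}\,e_ie_j^\top,\qquad C_{ij}=\frac{r_ir_j}{r_i+r_j-1}\,e_i^\top e_j . \tag{9}
$$
*If the $e_i$ are linearly independent, then also $2\mathcal T=\operatorname{tr}[\Pi M]$, where $\Pi=\lim\Pi(h)$ is the orthogonal projection onto their span.*

*(ii) If $y_2$ is absent, the $e_i$ are linearly independent and finite leakage fails, then $\mathcal R=\mathcal T=\infty$.*

*(iii) If all orders equal $r$, as they do for a scalar target, then*
$$
\mathcal R=\frac{2r-1}{r^2}\cdot2\mathcal T . \tag{10}
$$
*In the conditional case this holds under finite leakage. In the unconditional case it always holds, with values in $[0,\infty]$.*

**Corollary 2.** *Assume finite leakage, and that $\Pi(h)\to UU^\top$ with $U^\top U=I$. Put*
$$
\theta(s)=\det\big[U^\top\Theta(s)\Theta_\infty^\top U\big],\qquad \mathfrak f(\omega)=-\log|\theta(i\omega)|^2\ge0 .
$$
*Let $s_k$ be the zeros of $\theta$ in $\operatorname{Re}s>0$, with multiplicity, and let $\mu\ge0$ be the singular measure in its canonical factorisation (C1). Then*
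$$
2\mathcal T=\frac1{2\pi}\int_{-\infty}^\infty\mathfrak f(\omega)\,d\omega+2\sum_k\operatorname{Re}s_k+\frac{\mu(\mathbb R)}{2\pi}. \tag{11}
$$

*Proofs.* See Appendix C. ∎

We make three remarks.

1. It is common to identify the path and its endpoint over an infinitesimal horizon (e.g. Chétrite et al., 2019, eq. 13). The factor $(2r-1)/r^2=1-(1-1/r)^2$ in (10) measures the error in doing so. It equals $1$ only for $r=1$, and is $3/4$ for the position of an underdamped particle.

2. The function $\mathfrak f$ is the continuous-time analogue of the conditional spectral GC of Geweke (1984). It integrates to $2\mathcal T$ exactly when $\theta$ is outer (minimum-phase). Rosinberg et al. (2018) pointed out the need for such a condition in the bivariate case. The sum in (11) is of the kind found in Bode's sensitivity integral (Freudenberg and Looze, 1985).

3. Finite leakage cannot be dropped in the conditional case. Take $y_3=w_2$, $y_2(t)=w_2((t-1)^+)$ and $y_1(t)=w_1(t)+\int_0^tg(t-t')\,dy_2(t')$. Neither $\mathcal K$ nor $B_1|_{[0,1)}$ depends on $g$. Yet $\mathcal F(h)=\log(1+h^{-1}\int_0^hg^2)$ for $h<1$, so $\mathcal F(h)/h$ may have any limit in $[0,\infty]$, or none.

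### 2.1 Ornstein–Uhlenbeck processes with arbitrary drift and noise

Write $\Sigma=GG^\top$ with $G$ of full column rank, and consider
$$
dy=Ay\,dt+G\,dw,\qquad B(u)=e^{Au}G. \tag{12}
$$
In the stationary regime we take $A$ to be Hurwitz-stable. The standing assumptions only exclude linear combinations of the target that vanish identically, and these may be deleted.

Define
$$
\mathcal V_0=\{x:x_R=0\},\qquad \mathcal V_{k+1}=\{x\in\mathcal V_k:Ax\in\mathcal V_k+\operatorname{im}G\}.
$$
The sequence stabilises at a subspace $\mathcal V$. Let the columns of $V$ be an orthonormal basis of $\mathcal V$. With $^+$ denoting the pseudoinverse, set
$$
Z=(I-VV^\top)G,\qquad \Lambda=I-Z^+Z,\qquad F=Z^+AV,
$$
$$
\tilde A=V^\top(AV-GF),\qquad \tilde G=V^\top G\Lambda .
$$
Let $\mathcal X$ be the reachable subspace of $(\tilde A,\tilde G)$. In the stationary regime, add to $\mathcal X$ the generalised eigenspaces of $\tilde A$ for eigenvalues with positive real part. Restrict $(\tilde A,\tilde G,F)$ to $\mathcal X$ and factor out the unobservable subspace. Call the result $(A_\circ,G_\circ,F_\circ)$.

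**Theorem 2.** *For every $A$ and every positive-semidefinite $\Sigma$, the process (12) has finite leakage and satisfies (8) with integer orders. The CARE*
$$
A_\circ P+PA_\circ^\top+G_\circ G_\circ^\top=PF_\circ^\top F_\circ P \tag{13}
$$
*has a unique stabilising solution, and $M=F_\circ PF_\circ^\top$ (zero if no state remains). Both rates exist and are finite:*
$$
\mathcal R=\operatorname{tr}\big[WF_\circ PF_\circ^\top\big],\qquad 2\mathcal T=\operatorname{tr}\big[\Pi F_\circ PF_\circ^\top\big], \tag{14}
$$
*with $W$ as in (9) and $\Pi=\lim_{h\to0}\Pi(h)=\lim_{s\to+\infty}\hat B_1(s)^+\hat B_1(s)$.*

*Proof.* See Appendix D. ∎

If $\Sigma$ is positive-definite, then $\mathcal V=\mathcal V_0$ and
$$
F=G_R^\top\Sigma_{RR}^{-1}A_{R3},\qquad \tilde A=A_{33}-\Sigma_{3R}\Sigma_{RR}^{-1}A_{R3},\qquad \tilde G\tilde G^\top=\Sigma_{33}-\Sigma_{3R}\Sigma_{RR}^{-1}\Sigma_{R3}.
$$
So (13) is the CARE of Barnett et al. (2025) with the unobservable modes removed. Since $W=\Pi=G_1^\top\Sigma_{11}^{-1}G_1$ and $G_1F=A_{13}$, formula (14) reduces to (1).

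For singular noise the two regimes can differ. Take a scalar target and source, no $y_2$, and $G=(1,g)^\top$. The initialised rate is $0$, whereas the stationary rate is $2\max(A_{33}-gA_{13},0)$.

### 2.2 Distributed lags

Now let $A(du)$ be the sum of a finite matrix measure on $[0,\infty)$ and a square-integrable density. Consider
$$
dy(t)=\Big[\int_{[0,t]}A(du)\,y(t-u)\Big]dt+G\,dw(t),\qquad y(0)=0. \tag{15}
$$
The solution has the form (2), where $\dot B=A*B$ and $B(0)=G$.

**Theorem 3.** *If $\Sigma_{RR}$ is positive-definite, then (15) has finite leakage, whatever $A$ may be, and*
$$
\mathcal R=2\mathcal T=\operatorname{tr}\big[\Sigma_{11}^{-1}G_1MG_1^\top\big]<\infty .
$$
*The decomposition (11) holds with $U=G_1^\top\Sigma_{11}^{-1/2}$. If $B\in L^1\cap L^2$, these statements also hold in the stationary regime.*

*Proof.* See Appendix E. ∎

For networks with conduction delays, the Granger-causal graph has a closed form. Let $\mathcal G_{ij}$ be the GC rate from $y_j$ to $y_i$ conditional on all other coordinates.

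**Corollary 3.** *Consider the initialised network*
$$
dy_i(t)=\sum_kA_{ik}\,y_k(t-\tau_{ik})\,dt+\sigma_i\,dw_i(t),
$$
*with $\sigma_i>0$, $\tau_{ik}\ge0$ and $\tau_{ii}=0$. For a source $j$, define $\rho\ge0$ by*
$$
\rho(u)^2=A_{jj}^2+\sigma_j^2\sum_{k\ne j,\ \tau_{kj}\le u}A_{kj}^2/\sigma_k^2 .
$$
*Let $q_-'=\rho^2-q_-^2$ with $q_-(0)=-A_{jj}$. Let $q_+'=q_+^2-\rho^2$ with $q_+=\rho$ beyond the largest lag. Then, for $i\neq j$, $\mathcal G_{ij}=0$ if $A_{ij}=0$, and otherwise*
$$
\mathcal G_{ij}=\frac{\sigma_j^2A_{ij}^2}{\sigma_i^2\,\big[q_-(\tau_{ij})+q_+(\tau_{ij})\big]}. \tag{16}
$$

*Proof.* See Appendix E. ∎

The functions $q_\pm$ are elementary. Across an interval of length $\Delta$ on which $\rho$ is constant, $q_-$ moves forwards, and $q_+$ backwards, by
$$
q\mapsto\frac{q+\rho\tanh\rho\Delta}{1+q\rho^{-1}\tanh\rho\Delta}.
$$
They play the roles of the two filters in the smoother of Fraser and Potter (1969).

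## 3 Granger causality maps for degenerate Langevin processes

Consider $dy=b(y)\,dt+G(y)\,dw$, and let $J$ be the Jacobian of $b$. Linearising the drift at $y_0$ and freezing the noise coefficient gives an initialised process (12), with $A=J(y_0)$ and $G=G(y_0)$, plus a constant drift. The constant affects only means, so it plays no part in (3).

Theorem 2 therefore assigns finite GC and TE rates to every point of phase space, whatever the rank of the Jacobian or of the noise. Multiplying $G$ by a nonzero scalar leaves $\mathcal K$, $W$ and $\Pi$ unchanged. The maps thus retain the invariance under noise intensity observed by Barnett et al. (2025).

### 3.1 Example: the Lorenz system with an unforced coordinate

With positive parameters $\sigma,\varrho,\beta$, the Lorenz system has Jacobian
$$
J(y)=\begin{bmatrix}-\sigma&\sigma&0\\ \varrho-y_3&-1&-y_1\\ y_2&y_1&-\beta\end{bmatrix}.
$$
Take $\Sigma=\operatorname{diag}(0,1,1)$. For source $y_3$, the space $\mathcal V$ is the third axis, and $F=(-y_1,0)^\top$, $\tilde A=-\beta$, $\tilde G=(0,1)$. The CARE reads $1-2\beta P=y_1^2P^2$. The targets $y_2$ and $y_1$ have orders $1$ and $2$, both in the noise direction $(1,0)^\top$. Hence
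$$
\mathcal G_{23}(y)=\sqrt{\beta^2+y_1^2}-\beta,\qquad \mathcal G_{13}(y)=\tfrac34\Big(\sqrt{\beta^2+y_1^2}-\beta\Big).
$$
The other four maps vanish, since $\mathcal V=0$ for source $y_2$ and $\tilde G=0$ for source $y_1$.

These values cannot be obtained by regularising (1). With $\Sigma_{11}=\varepsilon>0$, formula (1) gives $\mathcal G_{13}=0$, because $J_{13}=0$. It also gives $\mathcal G_{12}\sim\sigma/\sqrt\varepsilon$ as $\varepsilon\to0$.

## 4 Discussion

Theorem 1 separates a GC rate into two parts. The matrix $M$ describes what the source history reveals about the next innovation of the reduced system. The weight $W$ describes how much of this shows in a single future value of the target. For nonsingular diffusions $W$ is a projection and coincides with $\Pi$, which explains the familiar factor of two.

The same separation handles fractional noise. In Theorem 3, replace $w$ by the Riemann–Liouville process $\int_0^t(t-t')^{r-1}dw(t')$, with Hurst index $r-\frac12>0$. The new kernel is the derivative of $u^{r-1}*B$, so the target has order $r$. Fractional integration is injective on every interval $[0,t]$, so the history of each coordinate spans the same space as before. The TE rate is therefore unchanged, while by (10) the GC rate is multiplied by $(2r-1)/r^2$.

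*Limitations.* Delays combined with singular $\Sigma_{RR}$ can produce infinite leakage, as in $\dot y_2(t)=y_3(t-1)$ with $y_3$ a Wiener process. We give no conditional formula in that situation, and Remark 3 shows that $\Theta$ and the weights do not in general determine one. Outside Theorem 2 and Corollary 3, finding $M$ requires a spectral factorisation or the variational problem (7). The maps of Section 3 describe local linearisations; we make no claim about the TE of the nonlinear process itself.

*Future directions.* It would be useful to have an algebraic test for finite leakage in degenerate delay systems, and error bounds for finite-dimensional approximations to (7).

## Appendices

Throughout, $S_h$ is the right shift on $L^2_m$, its adjoint $S_h^*$ is the left shift, and $\chi_h$ is truncation to $[0,h]$. We write $\mathsf P_{\mathcal Y}$ for orthogonal projection onto $\mathcal Y$, and $\iota_he=h^{-1/2}e\,1_{[0,h]}$. In the stationary regime, the subscript $t$ is to be read as $\infty$.

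### A Finite-horizon prediction errors

The Wiener integral identifies $L^2_m[0,t]$ with the linear span of the full history. Under this identification, $\mathcal K_t$ is the orthogonal complement of the reduced history.

Fix $h>0$, and let $v\in\mathbb R^{n_R}$ and $0\le\tau\le h$. As a function of the lag from $t+h$, the error in predicting $v^\top y_R(t+\tau)$ from $y_R^{\le t}$ is
$$
\eta_t(v,\tau)=\chi_hS_{h-\tau}B_R^\top v+S_hk_t(v,\tau). \tag{A1}
$$
Here $k_t(v,\tau)\in\mathcal K_t$ represents the functional $f\mapsto v^\top(\mathcal Bf)(\tau)$ on $\mathcal K_t$. The full prediction error is the first term, $\chi_h\eta_t$.

For a finite list of pairs $(v,\tau)$, twice the conditional mutual information between the listed variables and the source history is
$$
\log\frac{\det\operatorname{Gram}(\eta_t)}{\det\operatorname{Gram}(\chi_h\eta_t)}, \tag{A2}
$$
computed on a basis of the span of the $\eta_t$. The information in a path is the supremum over finite lists (Gelfand and Yaglom, 1959).

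For $t<t'$ we have $k_t=\mathsf P_{\mathcal K_t}k_{t'}$. So (A2) increases with $t$, and the limit in $t$ commutes with the supremum over lists. If $\|k_t\|$ is bounded, then $k_t$ and $\eta_t$ converge in norm, to $k\in\mathcal K$ and $\eta$ say. A linear relation among the limits holds for every $t$. Hence the limit of (A2) is the same expression in the $\eta$.

Shortening a history increases prediction error, so $\mathcal E^R(t;\tau)\le\mathcal E^R(t+\tau-h;h)$ for $\tau\le h\le t$. Boundedness at horizon $h$ therefore implies boundedness at all shorter horizons.

**Lemma A1.** *Whenever $\eta(v,\tau)$ exists, it lies in $\mathcal D_h:=\Theta L^2_p[0,h]$.*

*Proof.* We have $\mathcal D_h=\mathcal K^\perp\ominus S_h\mathcal K^\perp$. Since $S_h^*\eta=k\in\mathcal K$, the error $\eta$ is orthogonal to $S_h\mathcal K^\perp$. By (A1),
$$
\langle\eta(v,\tau),f\rangle=v^\top(\mathcal Bf)(\tau-h)\qquad\text{whenever }S_h^*f\in\mathcal K_t. \tag{A3}
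$$
This vanishes for $f\in\mathcal K_t$, so $\eta\in\mathcal K^\perp$. ∎

**Lemma A2.** *Suppose that each $f\in\mathcal K_t$ can be continued, for a further time $h_0>0$, by a continuous input that keeps $y_R$ at zero. Suppose the continuation is linear in $f$ and bounded pointwise by $c\|f\|$, with $c$ and $h_0$ independent of $t$. Then $2\mathcal T_R(h)\le mc^2h$ for $h\le h_0$.*

*Proof.* Let $Lf\in L^2_m[0,h]$ be the continuation up to time $t+h$, indexed by lag. Each of its $m$ coordinates, at each time, is a functional of $f$ of norm at most $c$. So the Hilbert–Schmidt norm satisfies $\|L\|_{\rm HS}^2\le mc^2h$.

That $y_R$ stays at zero means $\langle\chi_h\eta_t,Lf\rangle+\langle k_t,f\rangle=0$. Thus $k_t=-L^*\chi_h\eta_t$. Then (A2) equals $\log\det(I+QLL^*Q)$, where $Q$ projects onto the span of the $\chi_h\eta_t$. This is at most $\|L\|_{\rm HS}^2$. ∎

### B Proof of Theorem 1

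**Step 1: (a) implies (b).** Take $h$ in a sequence tending to $0$ along which $2\mathcal T_R(h)\le ch$. Every finite linear combination of the errors then satisfies $\|\eta_t\|^2\le e^{ch}\|\chi_h\eta_t\|^2$. So the errors are bounded in $t$, and their limits obey
$$
\|S_h^*\eta\|^2\le(e^{ch}-1)\|\chi_h\eta\|^2. \tag{B1}
$$
In particular $\chi_h\eta\mapsto S_h^*\eta$ extends to a bounded operator $X:L^2_m[0,h]\to\mathcal K$.

We claim that the $\eta(v,\tau)$ span a dense subspace of $\mathcal D_h$. Let $f\in\mathcal D_h$ be orthogonal to all of them. Write $f=f_0+S_hf_1$, with $f_0\in L^2_m[0,h]$ and $f_1\in\mathcal K$, and put
$$
f^{(t)}=f_0+X^*(f_1-\mathsf P_{\mathcal K_t}f_1)+S_h\mathsf P_{\mathcal K_t}f_1 .
$$
Then $\langle\eta,f^{(t)}\rangle=\langle\eta,f\rangle=0$, so $\mathcal Bf^{(t)}$ vanishes on $[-h,0]$ by (A3). It vanishes before $-h$ because $S_h^*f^{(t)}$ is silent. Thus $f^{(t)}\in\mathcal K$. Letting $t\to\infty$ gives $f\in\mathcal K\cap\mathcal K^\perp=\{0\}$, which proves the claim.

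So (B1) holds on all of $\mathcal D_h$. Apply it to $\Theta a$, where $a=h^{-1}x\,1_{[0,h]}$ and $x\in\mathbb R^p$. Since $\|a\|^2=|x|^2/h$, the vectors $\kappa_hx:=S_h^*\Theta a$ are bounded in $\mathcal K$. By Cauchy–Schwarz, $\|\chi_h\Theta a\|_{L^1}\le|x|$. Along a subsequence, $\kappa_h$ converges weakly to a kernel $\kappa$ with columns in $\mathcal K$, and $\int\chi_h\Theta a\to\Theta_\infty x$ for some matrix $\Theta_\infty$. Passing to the limit in
$$
\frac{1-e^{-sh}}{sh}\,\Theta(s)x=\widehat{\chi_h\Theta a}(s)+e^{-sh}\hat\kappa_h(s)x
$$
gives $\Theta=\Theta_\infty+\hat\kappa$.

**Step 2: (b) implies (6) and (a).** Since $\hat\kappa(i\omega)$ is square-integrable, it tends to zero along some sequence of frequencies at which $\Theta$ is isometric. So $\Theta_\infty^\top\Theta_\infty=I$. Put
$$
K=\int_0^\infty\kappa^\top\kappa,\qquad M=\Theta_\infty K\Theta_\infty^\top .
$$
Step 3 will show that this $M$ is the limit (5).

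On $L^2_p[0,h]$, define $T_h=\chi_h\Theta$ and $\Gamma_h=S_h^*\Theta$. Young's inequality gives
$$
\|T_h-\Theta_\infty\|\le\sqrt h\,\|\kappa\|. \tag{B2}
$$
We have $\Gamma_ha=\int_0^h(S_{h-u}^*\kappa)\,a(u)\,du$. Compare this with $\Gamma_h^0a=\kappa\int_0^ha=\sqrt h\,\kappa\,\iota_h^*a$. By continuity of translation in $L^2$,
$$
\|\Gamma_h^0\|_{\rm HS}^2=h\|\kappa\|^2,\qquad \|\Gamma_h-\Gamma_h^0\|_{\rm HS}^2=\int_0^h\|S_u^*\kappa-\kappa\|^2du=o(h). \tag{B3}
$$

Take any family of errors $\eta(v,\tau)$. By Lemma A1 its closed span is $\Theta\mathcal U$, for a closed subspace $\mathcal U\subset L^2_p[0,h]$. Put $Q=\mathsf P_{\mathcal U}$. Since $T_h^*T_h=I-\Gamma_h^*\Gamma_h$, the supremum of the limit of (A2) over finite sublists is given by a Fredholm determinant. By (B3) it equals
$$
-\log\det(I-Q\Gamma_h^*\Gamma_hQ)=\|\Gamma_hQ\|_{\rm HS}^2+O(h^2)=h\operatorname{tr}[K\iota_h^*Q\iota_h]+o(h), \tag{B4}
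$$
uniformly in $Q$.

For small $h$, (B2) shows that $T_h$ is bounded below. The corresponding full errors therefore have closed span $\mathcal S=T_h\mathcal U$, and
$$
\mathsf P_{\mathcal S}=T_hQ\big(QT_h^*T_h|_{\mathcal U}\big)^{-1}QT_h^*=\Theta_\infty Q\Theta_\infty^\top+O(\sqrt h). \tag{B5}
$$
So (B4) equals $h\operatorname{tr}[M\iota_h^*\mathsf P_{\mathcal S}\iota_h]+o(h)$.

Among inputs having the same inner products with $\mathcal S$ as a given input, the one of least energy is its projection onto $\mathcal S$. Hence $\iota_h^*\mathsf P_{\mathcal S}\iota_h$ is $W(h)$ for the family of target endpoints, and $\Pi(h)$ for the whole target path. This proves (6). Taking the whole path of $y_R$ gives $\mathcal T_R(h)=O(h)$, and so (a). By (B5), every limit point of $\Pi(h)$ has its range in $\operatorname{im}\Theta_\infty$.

**Step 3: formula (5).** For real $s>0$, feed the input $e^{su}x\,1_{u<0}$ into $\Theta$, acting isometrically on the whole line. The output is $e^{su}\Theta(s)x$ for $u<0$, and $\int_0^\infty e^{-s\tau}\kappa(u+\tau)x\,d\tau$ for $u>0$. Equating energies gives
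$$
\frac s2\big(|x|^2-|\Theta(s)x|^2\big)=\Big\|\int_0^\infty se^{-s\tau}S_\tau^*\kappa x\,d\tau\Big\|^2\longrightarrow x^\top Kx\qquad(s\to\infty). \tag{B6}
$$
Since $\Theta(s)\to\Theta_\infty$, this proves (5).

**Step 4: formula (7).** For $f\in\mathcal K$ we have $\Theta^*f=0$, which means
$$
\Theta_\infty^\top f(\tau)=-\int_0^\infty\kappa(u)^\top f(u+\tau)\,du\quad\text{for a.e. }\tau\ge0 .
$$
The right side is continuous in $\tau$. For $e=\Theta_\infty x$ we obtain $e^\top f(0)=-\langle\kappa x,f\rangle$. By Step 1, $\kappa x\in\mathcal K$. The supremum in (7) is therefore $\|\kappa x\|^2=e^\top Me$. ∎

We shall also use the identity
$$
\operatorname{im}\Theta_\infty=\Big\{e:\ \|e^\top f\|_{L^\infty}\le c\|f\|\text{ for some }c\text{ and all }f\in\textstyle\bigcup_t\mathcal K_t\Big\}. \tag{B7}
$$
Step 4 gives one inclusion. Conversely, such a bound implies $\|\mathsf P_{\mathcal K}\iota_he\|\le c\sqrt h$. Hence $\|T_h^*\iota_he\|=\|\Theta^*\iota_he\|\to|e|$. By (B2), $|\Theta_\infty^\top e|=|e|$, so $e\in\operatorname{im}\Theta_\infty$.

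### C Proofs of Corollaries 1 and 2

**Corollary 1(i).** Rescale $[0,h]$ to $[0,1]$. By (8), the functions $\varphi_i^h(u)=h^{1-r_i}B_1(hu)^\top v_i$ converge in $L^2[0,1]$ to $u^{r_i-1}e_i$. The limits have integrals $e_i/r_i$ and a nonsingular Gram matrix with entries $e_i^\top e_j/(r_i+r_j-1)$. So (4) tends to (9).

Now let the $e_i$ be independent. Let $\mathcal S^h\subset L^2_m[0,1]$ be the closed span of the truncated right shifts of the $\varphi_i^h$. Then $e^\top\Pi(h)e=\|\mathsf P_{\mathcal S^h}\iota_1e\|^2$. We use the fact that convolution with $u^{r-1}$, for $r>0$, is injective with dense range on $L^2[0,1]$.

By injectivity, the shifts of $u^{r_i-1}$ span $L^2[0,1]$. So the distance from $\iota_1e_i$ to $\mathcal S^h$ tends to $0$. Since $0\le\Pi(h)\le I$, it follows that $\Pi(h)e_i\to e_i$.

Next let $e$ be orthogonal to every $e_i$, and let $e_j'$ be the dual basis of the span of the $e_i$. Define functions $\Phi^h_{ij}=(\varphi_i^h)^\top e_j'$ and $\gamma_i^h=(\varphi_i^h)^\top e$. For $\psi\in L^2[0,1]$, put
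$$
z^h=(\det\Phi^h*\psi)\,e-\sum_j(\operatorname{adj}\Phi^h*\gamma^h*\psi)_j\,e_j',
$$
where the determinant and adjugate use convolution as the product. Then $(\varphi_i^h)^\top*z^h=0$ on $[0,1]$ for each $i$. So the time reversal of $z^h$ is orthogonal to $\mathcal S^h$.

As $h\to0$ we have $\gamma^h\to0$, and $z^h$ tends to a fixed positive multiple of $(u^{\sum r_i-1}*\psi)e$. By density of the range, this limit can be made arbitrarily close to $\iota_1e$. Hence $\Pi(h)e\to0$. Together with (6), this proves (i).

**Corollary 1(ii).** Here $\mathcal T(h)=\mathcal T_R(h)$, so $\mathcal T=\infty$ when (a) fails. It remains to show that $\liminf\mathcal F(h)/h<\infty$ implies (b).

We first show that $p\le n_1$. By Titchmarsh's convolution theorem, the locally integrable functions on $[0,\infty)$ form an integral domain under convolution. Over its field of fractions, the null space of $B_1$ has dimension at least $m-n_1$. After clearing denominators and integrating once, it has a basis of continuous inputs $z$ with $B_1*z=0$. Each $z(t-\cdot)1_{[0,t]}$ is silent, so $f^\top*z=0$ for all $f\in\mathcal K^\perp$.

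Thus any $n_1+1$ members of $\mathcal K^\perp$ are dependent over the field. Their convolution minors of that size vanish, and so do the minors of their Laplace transforms. The columns of $\Theta(s)/(s+1)$ are such transforms and have generic rank $p$. Hence $p\le n_1$.

Now suppose that $\mathcal F(h)\le ch$ along a sequence $h\to0$. All eigenvalues of $\mathcal E_{11}^{-1}\mathcal E^R_{11}$ are at least $1$, so each is at most $e^{ch}$. The errors are therefore bounded in $t$, and
$$
\|\eta(v_i,h)\|^2=O(h^{2r_i-1}),\qquad \|k(v_i,h)\|^2=O(h^{2r_i}).
$$
By Lemma A1, $h^{-r_i}\eta(v_i,h)=\Theta a_i$, where $a_i$ is supported in $[0,h]$ and is bounded in $L^1$. Along a subsequence, $\int a_i\to x_i\in\mathbb R^p$, and $h^{-r_i}k(v_i,h)$ converges weakly to some $\nu_i\in L^2_m$. Taking Laplace transforms as in Step 1 gives
$$
\Theta(s)x_i=e_i/r_i+\hat\nu_i(s).
$$
Letting $s\to\infty$ shows that the $x_i$ are independent. Since $p\le n_1$, they form a basis of $\mathbb R^p$, and (b) follows.

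**Corollary 1(iii).** With equal orders the $e_i$ are independent, and (9) gives $W=(2r-1)r^{-2}\,\Pi$. Apply (i) and (ii). ∎

**Corollary 2.** By Step 2, $U=\Theta_\infty Y$ with $Y^\top Y=I$. Hence
$$
\theta=\det\big[I+Y^\top\Theta_\infty^\top\hat\kappa Y\big].
$$
This is the determinant of a contraction, so $|\theta|\le1$. As $\kappa\in L^2$, we have $\hat\kappa(s)=o((\operatorname{Re}s)^{-1/2})$ when $\operatorname{Re}s\to\infty$. In particular, $\operatorname{Re}s_k\le c$ for some $c$. Substituting $\Theta=\Theta_\infty+\hat\kappa$ in (B6) gives, for real $s\to\infty$,
$$
s\operatorname{tr}\big[Y^\top\Theta_\infty^\top\hat\kappa(s)Y\big]\to-\operatorname{tr}[Y^\top KY]=-2\mathcal T .
$$
Therefore $-s\log|\theta(s)|\to2\mathcal T$.

The canonical factorisation of a bounded analytic function (Garnett, 1981, Ch. II) states that, for real $s>0$,
$$
-\log|\theta(s)|=\alpha s+\frac12\sum_k\log\Big(1+\frac{4s\operatorname{Re}s_k}{|s-s_k|^2}\Big)+\frac1{2\pi}\int\frac{s\,[\mathfrak f(\omega)\,d\omega+\mu(d\omega)]}{s^2+\omega^2}, \tag{C1}
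$$
with $\alpha\ge0$ and $\mu\ge0$ singular. Multiply by $s$ and let $s\to\infty$. All terms are nonnegative, so $\alpha=0$. The integral converges monotonically. The $k$th term of the sum tends to $2\operatorname{Re}s_k$, so $\sum\operatorname{Re}s_k<\infty$ by Fatou's lemma. For $s\ge2c$ that term is at most $8\operatorname{Re}s_k$, and dominated convergence gives (11). ∎

### D Proof of Theorem 2

**Silent inputs.** Write inputs $z$ in forward time, with the present at time $0$, so that $\dot x=Ax+Gz$. If a trajectory lies in $\mathcal V_k$, so does $\dot x$ almost everywhere, and hence the trajectory lies in $\mathcal V_{k+1}$. A silent trajectory therefore has the form $x=V\xi$.

Since $A\mathcal V\subset\mathcal V+\operatorname{im}G$, we have $ZF=(I-VV^\top)AV$ and $V\tilde A=AV-GF$. The trajectory stays in $\mathcal V$ exactly when $Z(z+F\xi)=0$. So silent inputs are described by
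$$
z=-F\xi+\zeta,\qquad \zeta\in\operatorname{im}\Lambda,\qquad \dot\xi=\tilde A\xi+\tilde G\zeta,\qquad |z|^2=|F\xi|^2+|\zeta|^2. \tag{D1}
$$

In the initialised regime $\xi$ starts from rest, so it lies in $\mathcal X$. In the stationary regime $\xi$ is bounded and square-integrable on $(-\infty,0]$. Modulo $\mathcal X$, it solves an unforced equation with spectrum in the closed left half-plane. Such a solution is square-integrable in the past only if it vanishes, so again $\xi\in\mathcal X$. Let $\xi_\circ$ be the image of $\xi$ in the observable quotient. Then $F\xi=F_\circ\xi_\circ$.

**The Riccati equation.** We use the following standard result (Zhou et al., 1996, Ch. 13). If $(A_\circ,F_\circ)$ is detectable and $(A_\circ,G_\circ)$ has no uncontrollable eigenvalue on the imaginary axis, then (13) has a unique symmetric solution $P$ for which $A_c=A_\circ-PF_\circ^\top F_\circ$ is Hurwitz-stable, and $P\ge0$. Both hypotheses hold by construction.

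We claim that, for every vector $\ell$,
$$
\sup\big\{(\ell^\top\xi_\circ(0))^2: z\text{ silent},\ \|z\|\le1\big\}=\ell^\top P\ell. \tag{D2}
$$
Put $\lambda(u)=e^{A_c^\top u}\ell$. Since $\dot\xi_\circ=A_c\xi_\circ+PF_\circ^\top F_\circ\xi_\circ+G_\circ\zeta$,
$$
\ell^\top\xi_\circ(0)=\int_0^\infty\big[(F_\circ P\lambda(u))^\top F_\circ\xi_\circ(-u)+(G_\circ^\top\lambda(u))^\top\zeta(-u)\big]du .
$$
Equation (13) can be written $A_cP+PA_c^\top+PF_\circ^\top F_\circ P+G_\circ G_\circ^\top=0$. Hence
$$
\int_0^\infty\big(|F_\circ P\lambda|^2+|G_\circ^\top\lambda|^2\big)du=\ell^\top P\ell ,
$$
and Cauchy–Schwarz gives "$\le$" in (D2).

By (13), the pair $\xi_\circ(-u)=P\lambda(u)$, $\zeta(-u)=G_\circ^\top\lambda(u)$ solves the quotient system. It decays exponentially in the past and gives equality in Cauchy–Schwarz. We must realise or approximate it by silent inputs.

In the initialised regime, $(A_\circ,G_\circ)$ is reachable. Replace the part before time $-t$ by a control that steers from $0$ to $P\lambda(t)$ in unit time. Its energy tends to $0$ as $t\to\infty$. The resulting $\zeta$ defines a silent input through (D1).

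In the stationary regime, the identity $V\tilde A=AV-GF$ shows that every unobservable eigenvalue of $(\tilde A,F)$ is an eigenvalue of $A$, and so is stable. The quotient trajectory therefore lifts to a square-integrable trajectory in $\mathcal X$, which defines a silent input. This proves (D2).

**Finite leakage and $M$.** Continue a silent input with $\zeta=0$, that is, by $z(\tau)=-F_\circ e^{A_\circ\tau}\xi_\circ(0)$. By (D2), Lemma A2 applies, so leakage is finite.

By (D2) at earlier times, $F\xi$ is bounded by a constant times $\|z\|$. By contrast, $\zeta$ may be any compactly supported $L^2$ function with values in $\operatorname{im}\Lambda$. So (B7) gives $\operatorname{im}\Theta_\infty=\ker\Lambda$. For $e\in\ker\Lambda$, formulas (7), (D1) and (D2) give $e^\top Me=e^\top F_\circ PF_\circ^\top e$. Both matrices vanish on $\operatorname{im}\Lambda$, so they are equal.

**The weights.** The kernel $B_1$ is analytic, and $B_1^\top v\not\equiv0$ for $v\ne0$. Choose a basis adapted to the decreasing subspaces $\{v:B_1(u)^\top v=O(u^k)\}$. Leading coefficients of equal order are then independent, so (8) holds with integer orders.

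The matrix $\Pi(h)$ depends only on which inputs keep the target at zero on $[0,h]$. That set depends only on the row space of $\hat B_1$ over the rational functions. Indeed, any rational matrix becomes proper after division by a power of $s$, and integration is injective.

Take a basis matrix for this row space, and select a maximal minor of greatest growth at infinity. Multiply on the left by the inverse of the corresponding square block. By Cramer's rule the result $N(s)$ is proper, and $N(\infty)$ has full row rank. Replace $\hat B_1$ by $N(s)/s$, whose orders all equal $1$. The argument of Appendix C shows that $\Pi(h)$ tends to the projection onto the row space of $N(\infty)$. This is $\lim_{s\to\infty}\hat B_1(s)^+\hat B_1(s)$. Now (6) gives (14). ∎

### E Proofs of Theorem 3 and Corollary 3

**Theorem 3.** If $x_R=0$, then $\dot x_3=A_{33}*x_3+G_3z$ and $0=A_{R3}*x_3+G_Rz$. By uniqueness of solutions, the converse also holds. So an input from rest is silent on an interval $[0,t]$ exactly when it is annihilated there by the causal filter
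$$
N(s)=G_R+\hat A_{R3}(s)\big[sI-\hat A_{33}(s)\big]^{-1}G_3 .
$$
We remove the possible instability of $N$ with a scalar factor. Let $H^2$ and $H^\infty$ be the Hardy spaces of the right half-plane.

Write $\hat A=\hat A'+\hat A''$ with $\hat A'\in H^\infty$ and $\hat A''\in H^2$. The function $l(\omega)=\log^+\|\hat A''(i\omega)\|$ lies in $L^1\cap L^2$. Put
$$
\psi(s)=\frac1\pi\int\frac{l(\omega)\,d\omega}{s-i\omega},\qquad\phi=e^{-\psi}.
$$
Then $\psi\in H^2$. Its real part is the Poisson integral of $l$, which is nonnegative and dominates $\log\|\hat A''(s)\|$. Hence $|\phi|\le1$, $|1-\phi|\le|\psi|$ and $\phi\hat A\in H^\infty$.

Let $\Psi=\phi\,(sI-\hat A_{33})/(s+1)$. The entries of $\Psi-I$ lie in the algebra $H^2\cap H^\infty$, so $\det\Psi-1\in H^2$. Consequently
$$
(\det\Psi)N=(\det\Psi)G_R+\frac{\phi\hat A_{R3}\operatorname{adj}\Psi}{s+1}\,G_3=G_R+\hat\nu
$$
for some $\nu\in L^2[0,\infty)$. The filter $\det\Psi$ is the identity plus a Volterra operator, so it is invertible on every finite interval. Silence is therefore equivalent to
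$$
G_Rz+\nu*z=0. \tag{E1}
$$

Since $\Sigma_{RR}$ is positive-definite, $G_RG_R^+=I$. Continue a silent past input $f$ by solving $z=-G_R^+(\nu*z)$. The past contributes a continuous term bounded by $c\|f\|$, where $c=\|G_R^+\|\|\nu\|$. If $c\sqrt{h_0}\le\frac12$, the contraction principle gives a continuous solution for a time $h_0$. It is linear in $f$ and bounded by $2c\|f\|$. By Lemma A2, leakage is finite.

In the stationary regime take $\nu=\dot B_R$, which lies in $L^2$ because $\dot B=A*B$ and $B\in L^1\cap L^2$. The left side of (E1) is then $\dot x_R$, and the same continuation works.

Finally, $B$ is continuous and $B_1(0)=G_1$ has full row rank. So all orders equal $1$ and $W=\Pi=G_1^\top\Sigma_{11}^{-1}G_1$. Corollaries 1 and 2 complete the proof. ∎

**Corollary 3.** Put $a=A_{jj}$, and let $X(u)$ be the value of the source at lag $u$. Silent inputs correspond to compactly supported, absolutely continuous $X$ on $[0,\infty)$ with $X'\in L^2$, through
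$$
f_j=-\frac{X'+aX}{\sigma_j},\qquad f_k(u)=-\frac{A_{kj}X(u+\tau_{kj})}{\sigma_k}\quad(k\ne j).
$$
Hence
$$
\sigma_j^2\|f\|^2=\int_0^\infty\big(X'^2+\rho^2X^2\big)du-aX(0)^2 .
$$
By Theorem 3 and (7), $\mathcal G_{ij}$ is the supremum of $A_{ij}^2X(\tau_{ij})^2/(\sigma_i^2\|f\|^2)$. This is zero if $A_{ij}=0$.

Otherwise $\rho(\infty)>|a|$. Since $|a|\le\rho\le\rho(\infty)$, comparison of scalar differential equations gives $-a\le q_-\le\rho(\infty)$ and $|a|<q_+\le\rho(\infty)$. So both functions exist on $[0,\infty)$ and their sum is positive. With $\tau=\tau_{ij}$, integration by parts gives
$$
\sigma_j^2\|f\|^2=\int_0^\tau(X'-q_-X)^2+\int_\tau^\infty(X'+q_+X)^2+\big[q_-(\tau)+q_+(\tau)\big]X(\tau)^2 .
$$
Both integrals vanish for an exponentially decaying $X$ with $X(\tau)=1$. Compactly supported functions approximate this $X$ in energy, which proves (16). ∎
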